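# The Feasible Pareto Set of $m$ Gaussian Processes Has Dimension at Most $2(m-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained multi-objective Bayesian optimization looks for the designs that are both feasible and Pareto-optimal. Its usual guarantees concern objective values. They do not say how many essentially different designs must be found, or whether an almost feasible, almost optimal design resembles any true solution. We answer both questions for Gaussian process priors that share a kernel, with no assumption on smoothness, input dimension, gaps or constraint qualification. With $m$ objectives and Gaussian width $w$, the feasible Pareto set is covered by $\tilde O((w/\rho)^{2(m-1)})$ balls of radius $\rho$ in the kernel metric, although the search space can need $\exp(\Omega(w^2/\rho^2))$. Its upper box dimension is therefore at most $2(m-1)$, and this value is attained. We also show that approximate solutions converge to exact ones at a dimension-free polynomial rate. These results give margin-free sample complexity bounds for recovering the feasible Pareto set and for deciding feasibility.

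## 1 INTRODUCTION

A screening campaign in drug discovery ends with a list of molecules. The list should represent every efficient trade-off that meets the safety thresholds, and it must be short enough to synthesize. Whether such a list exists depends on the geometry of the feasible Pareto set. If that set is spread over exponentially many unrelated regions, no acquisition function can help.

Li et al. (2024) combine optimistic constraint estimates with random scalarizations and study hypervolume regret under Gaussian process (GP) priors. Their metric credits only feasible designs that have been evaluated, and their search spaces include molecular fingerprints with more than two thousand coordinates. This setting raises two questions that information gain does not answer. How large is the set of designs that must be evaluated? And how far from that set are the slightly infeasible designs that optimism admits?

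This paper makes three **contributions**.

1. We bound the covering number of the feasible Pareto set, and of its optimistic relaxation, by a polynomial in the Gaussian width and the inverse radius (Theorem 1). The exponent is $2(m-1)$ for every input dimension and every number of constraints. It is sharp, although smooth theory suggests $m-1$ (Theorem 2).

2. We prove that every almost feasible, almost Pareto-optimal design is close to an exactly feasible, exactly Pareto-optimal one, at a polynomial rate (Theorem 3).

3. We deduce that an optimistic elimination algorithm returns a short list covering all solutions. On a separated library it reaches zero hypervolume regret, identifies the solution set and decides feasibility, within bounds that involve no instance-dependent margin (Theorem 4).

## 2 RELATED WORK

**Constrained and multi-objective Bayesian optimization.** Li et al. (2024) build on the optimistic constraints of Xu et al. (2023) and the scalarizations of Golovin and Zhang (2020). We do not use their regret theorem, whose step from (19) to (20) treats the current query as feasible. Pareto active learning (Zuluaga et al., 2016; Nika et al., 2020; Korkmaz et al., 2024) returns sets that are accurate in objective space. Exact identification is usually analyzed through instance-dependent gaps (Auer et al., 2016). Our algorithm is a direct constrained variant of Pareto active learning, and the novelty lies in its analysis.

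**Size of Pareto sets.** Among $N$ independent candidates with independent objectives, about $(\log N)^{m-1}/(m-1)!$ are Pareto-optimal (Barndorff-Nielsen and Sobel, 1966; Bentley et al., 1978). For randomly perturbed linear objectives on subsets of $\{0,1\}^d$, the expected number is $O(d^{2(m-1)})$ (Moitra and O'Donnell, 2011; Brunsch and Röglin, 2015). For smooth nondegenerate problems, the Pareto set is locally an $(m-1)$-dimensional manifold (Hillermeier, 2001), which gives no bound on its volume or number of components. We know of no earlier polynomial bound for general covariances and general index sets.

**Near-maximizers of Gaussian processes.** A continuous GP with nondegenerate increments on a compact space has a unique maximizer (Kim and Pollard, 1990). Shen (2027) bounds the probability that several coordinates of a Gaussian vector are nearly maximal, and reports a 2026 bound of Ota on the expected squared diameter of the near-maximizers. These results concern one unconstrained objective.

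**Borrowed tools.** We use Vitale's (1996) inequality for the Wills functional. The link between this functional and metric entropy is developed by Mourtada (2023) and Dospolova et al. (2026). The Gaussian decomposition in our proof is familiar from randomized selective inference (Tian and Taylor, 2018). The idea of perturbing the objectives in favor of a solution was suggested by Ta-Shma's (2015) proof of the isolation lemma. The last part of the proof of Theorem 3 is an isolation argument in the style of Beier and Vöcking (2006).

## 3 PRELIMINARIES

### 3.1 Problem Statement

Let $F=(f_1,\dots,f_m)$ be the objectives and $G=(g_1,\dots,g_c)$ the constraints, with $m\ge1$ and $c\ge0$. Put $p=m+c$, and let $h$ range over these $p$ functions. Vector inequalities, strict or not, hold in every coordinate. Conditions on $G$ are vacuous when $c=0$.

The search space $\mathcal X$ is finite unless stated otherwise. In the *compact case*, $\mathcal X$ is a compact metric space and all random functions have continuous paths.

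The feasible region is $\mathfrak F=\{x:G(x)\ge0\}$. The *feasible Pareto set* $\mathcal X^*$ consists of those $x\in\mathfrak F$ for which no $y\in\mathfrak F$ has $F(y)\ge F(x)$ and $F(y)\ne F(x)$. If $X_t$ is the set of designs evaluated by time $t$, the simple hypervolume regret is
$$r_t=\mathcal{HV}_z(F(\mathcal X^*))-\mathcal{HV}_z(F(X_t\cap\mathfrak F)),$$
where $\mathcal{HV}_z(Y)$ is the volume of $\{v: z\le v\le y\text{ for some }y\in Y\}$.

### 3.2 Bayesian Optimization

**Assumption 1** (Common Gaussian component). Each function has the form $h=b_h+\xi_h$. The $\xi_h$ are independent copies of $\xi\sim\mathcal{GP}(0,k)$. The family $(b_h)$ is arbitrary, possibly random, and independent of $(\xi_h)$.

**Assumption 2** (Normalization). $k(x,x)=1$ for all $x$.

The *standard model* satisfies both assumptions with $b_h=0$. It is the prior of Li et al. (2024) with a shared normalized kernel. Multiplying a function by a positive constant does not change $\mathcal X^*$. After such a rescaling, Assumption 1 also covers correlated outputs with covariance $\Sigma\otimes k$ for nonsingular $\Sigma$, and different kernels that each dominate a positive multiple of $k$.

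The *kernel metric* is
$$\operatorname{dist}(x,y)=\big(k(x,x)+k(y,y)-2k(x,y)\big)^{1/2}.$$
A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$. Let $\mathcal N(A,\rho)$ be the largest size of a $\rho$-separated subset of $A$. Every point of $A$ is at distance less than $\rho$ from any maximal such subset, so $\mathcal N$ bounds the covering number.

Write $\operatorname{osc}(f)=\max f-\min f$. Throughout, $w,B\ge1$ are numbers satisfying
$$\mathbb E\max_x\xi(x)\le w,\qquad \big(\mathbb E\operatorname{osc}(f_i)^m\big)^{1/m}\le B\quad\text{for all }i.$$
In the standard model, Gaussian concentration allows $B=2w+2\sqrt{m+1}$. If moreover $2\le|\mathcal X|<\infty$, we may take $w=\sqrt{2\log|\mathcal X|}$.

For the algorithm we use the standard model. An evaluation returns all $p$ values, with independent Gaussian noise of variance $\sigma^2$. Let $\mu_{h,t}$ be the posterior mean and $\sigma_t$ the common posterior standard deviation after $t$ evaluations. The confidence bounds are
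$$l_{h,t}=\mu_{h,t-1}-\beta_t^{1/2}\sigma_{t-1},\qquad u_{h,t}=\mu_{h,t-1}+\beta_t^{1/2}\sigma_{t-1},$$
with $\beta_t=2\log(p|\mathcal X|\pi^2t^2/(6\delta))$. We write $l_{F,t},u_{F,t},l_{G,t},u_{G,t}$ for the corresponding vectors. The maximum information gain $\gamma_T$ is defined in Appendix A.

**Lemma 1** (Lemmas 5.1, 5.3 and 5.4 of Srinivas et al. (2010)). *With probability at least $1-\delta$, we have $l_{h,t}\le h\le u_{h,t}$ for all $h$ and $t$. Every sequence of queries satisfies $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le2\gamma_T/\log(1+\sigma^{-2})$.*

## 4 METHOD

**Optimistic relaxation.** A learner with limited accuracy cannot discard designs that are almost feasible and almost undominated. We therefore study a superset of $\mathcal X^*$.

**Definition 4.1** (Optimistic Pareto set). For $\epsilon>0$, let $A_\epsilon$ be the set of $x$ such that $G(x)\ge-\epsilon$ and no $y$ satisfies both
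$$G(y)>\epsilon\qquad\text{and}\qquad F(y)>F(x)+\epsilon .$$

The sets $A_\epsilon$ increase with $\epsilon$ and contain $\mathcal X^*$.

**Elimination.** Algorithm 1 samples the most uncertain design that has not been ruled out. When the remaining uncertainty is small, it thins the survivors to a separated list.

---

**Algorithm 1** Optimistic Pareto covering, with inputs $\rho,\epsilon,\delta$

1. **for** $t=1,2,\dots$ **do**
2. &emsp;Let $\mathcal A_t$ be the set of $x$ with $u_{G,t}(x)\ge0$ for which no $y$ has both $l_{G,t}(y)\ge0$ and $l_{F,t}(y)>u_{F,t}(x)$.
3. &emsp;**if** $\mathcal A_t=\emptyset$, declare infeasibility and stop.
4. &emsp;Choose $x_t\in\arg\max_{x\in\mathcal A_t}\sigma_{t-1}(x)$.
5. &emsp;**if** $4\beta_t^{1/2}\sigma_{t-1}(x_t)\le\epsilon$, leave the loop. Otherwise evaluate $x_t$.
6. **end for**
7. Choose a maximal $\rho$-separated subset $S$ of $\mathcal A_t$. Evaluate its points and return $S$.

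---

**Hidden perturbation.** The difficulty is to bound $|S|$. A union bound over a net of $\mathcal X$ is exponentially too expensive. Our analysis instead adds a tiny multiple of one independent process $\zeta$ to every objective and constraint.

If $A_\epsilon$ contained many distant points, $\zeta$ would be large at one of them. A constrained Chebyshev scalarization of the perturbed problem then returns a point where $\zeta$ is almost as large, since otherwise that point would dominate the first. About $(B/\epsilon)^{m-1}$ reference points suffice for these scalarizations. However, the perturbed functions reveal little about $\zeta$, so this many guesses cannot locate a very large value. Hence $A_\epsilon$ has few distant points.

## 5 THEORETICAL RESULTS

Proofs for finite spaces are in Appendix B, and the compact case is treated in Appendix C. Fix $\rho\in(0,1]$ and $\delta\in(0,1)$.

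### 5.1 Results on the Size of the Pareto Set

**Covering bound.** Define
$$Q=2+\frac{\sqrt p\,Bw}{\rho^2},\qquad \Lambda=m\log(16Q)+\log\frac{64}{\delta},\qquad \epsilon_\rho=\frac{\rho^2}{8\sqrt p\,w\Lambda}.$$

**Theorem 1** (Dimension-free covering bound). *Let $\mathcal X$ be finite or compact. Suppose Assumption 1 holds, and also Assumption 2 if $c\ge1$. With probability at least $1-\delta$,*
$$\mathcal N(\mathcal X^*,\rho)\le\mathcal N(A_{\epsilon_\rho},\rho)\le N_\rho:=\frac{210}{\delta}\,(23\,Q\Lambda)^{m-1}.$$

*Remark.* In the standard model with $m,c,\delta$ fixed, $N_\rho=\tilde O((w/\rho)^{2(m-1)})$. For the whole space, Sudakov's inequality gives only $\log\mathcal N(\mathcal X,\rho)=O(w^2/\rho^2)$. Independent candidates, with $c=0$ and $\rho=1$, have $Q=\Theta(\log|\mathcal X|)$ and $\Theta(Q^{m-1})$ Pareto points. The theorem is thus tight up to a factor $O((\log Q)^{m-1})$.

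**Dimension.** Let $\overline{\dim}A=\limsup_{\rho\to0}\log\mathcal N(A,\rho)/\log(1/\rho)$ be the upper box dimension in the kernel metric.

**Theorem 2** (Sharp dimension bound). *In the compact case, Assumption 1 implies*
$$\overline{\dim}\,\mathcal X^*\le2(m-1)\quad\text{almost surely.}$$
*For every $m\ge2$, there is a compact instance of the standard model, with $c=0$, for which equality holds almost surely.*

*Remark.* The space $\mathcal X$ may have infinite dimension, and the functions $b_h$ may be arbitrary continuous functions. The second statement shows that the value $m-1$ from smooth theory fails for general kernels.

**Gaussian width.** For a set $A$, let $\operatorname{width}(A)=\mathbb E\max_{x\in A}\xi_0(x)$. Here $\xi_0$ is a fresh copy of $\xi$, the expectation is over $\xi_0$ only, and $\operatorname{width}(\emptyset)=0$. This measures how much an attribute that was not optimized varies over $A$.

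**Corollary 1** (Independent candidates are extremal). *In the standard model with fixed $m\ge2$ and $c$, as $|\mathcal X|\to\infty$ and uniformly over kernels,*
$$\mathbb E\operatorname{width}(\mathcal X^*)\le(1+o(1))\sqrt{2(m-1)\log\log|\mathcal X|}.$$
*Independent candidates with $c=0$ attain this bound.*

### 5.2 Results on Recovery and Infeasibility

**Error bound.** The next result takes the place of a constraint qualification.

**Theorem 3** (Approximate solutions are near exact solutions). *Let $\mathcal X$ be finite and let Assumptions 1 and 2 hold. There is an explicit $\epsilon^*_\rho\le\epsilon_\rho$, given in (6), with*
$$1/\epsilon_\rho^*\le\big(2pwB/(\rho\delta)\big)^{O(m^2)},$$
*such that the following holds with probability at least $1-4\delta$. Every point of $A_{\epsilon_\rho^*}$ is at distance less than $\rho$ from a point of $\mathcal X^*$. In particular, $A_{\epsilon^*_\rho}$ is empty if $\mathfrak F$ is.*

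**Sample complexity.** Let
$$\bar T(\epsilon)=\min\{T\ge1:\ T\epsilon^2\log(1+\sigma^{-2})\ge32\beta_T\gamma_T\}.$$

**Theorem 4** (Recovery without margins). *Run Algorithm 1 in the standard model on a finite space.*

*(a) If $\epsilon\le\epsilon_\rho$, then with probability at least $1-2\delta$ it makes at most $\bar T(\epsilon)+N_\rho$ evaluations, and it declares infeasibility only if $\mathfrak F=\emptyset$. If it returns $S$, then $S\subseteq A_\epsilon$, $|S|\le N_\rho$, and every point of $\mathcal X^*$ is at distance less than $\rho$ from $S$. If $\mathcal X$ is $\rho$-separated, the final hypervolume regret is exactly zero.*

*(b) If $\epsilon\le\epsilon_\rho^*$, then with probability at least $1-6\delta$ the following also hold. Infeasibility is declared if and only if $\mathfrak F=\emptyset$. Every returned point is at distance less than $\rho$ from $\mathcal X^*$. If $\mathcal X$ is $\rho$-separated, the returned set is exactly $\mathcal X^*$.*

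*Remark.* The infeasibility guarantee of Li et al. (2024, Theorem 4) depends on the unknown margin $|\max_x\min_jg_j(x)|$. Here all bounds can be computed from the prior and the noise level. The learning term $\bar T$ still depends on the dimension through $\beta_T\gamma_T$.

## 6 EXAMPLES

We use the standard model with $m,c,\sigma,\delta$ fixed.

**Squared exponential kernel.** On $[0,1]^d$ with lengthscale $\ell\le\sqrt d$, we have $\operatorname{dist}(x,y)\le\|x-y\|/\ell$. The Sudakov–Fernique inequality allows $w=d/\ell$. The feasible Pareto set is covered by $\tilde O((d/(\ell\rho))^{2(m-1)})$ balls. For small constant $\rho$, the cube itself needs $e^{\Omega(d)}$.

**Tanimoto kernel.** Let $\mathcal X$ consist of distinct nonzero fingerprints with at most $q\ge2$ active bits. Two such fingerprints have similarity at most $1-1/q$, so $\mathcal X$ is $\sqrt{2/q}$-separated. Hence $|\mathcal X^*|=\tilde O((q\log|\mathcal X|)^{m-1})$.

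**Linear kernel.** Let $\mathcal X\subseteq\{\pm1\}^d$ with $d\ge4$, and let $k(x,y)=x^\top y/d$. We may take $\rho^2=4/d$ and $w=O(\sqrt d)$, and $\gamma_T=O(d\log T)$. Theorem 1 recovers the exponent of Moitra and O'Donnell (2011). Algorithm 1 reaches zero hypervolume regret within $\tilde O(d^5+d^{2(m-1)})$ noisy evaluations, even if $|\mathcal X|=2^d$.

## 7 CONCLUSION

Under a GP prior, the covering number of the feasible Pareto set is controlled by the number of objectives and the Gaussian width, with sharp exponent $2(m-1)$. Optimistic constraint estimation preserves this bound and converges to the exact solution set at a polynomial rate. The results require a Gaussian component common to all functions, and they count evaluations rather than computation. It remains open whether the logarithm in Theorem 1 is needed, and what the best exponent in Theorem 3 is.

## References

Auer, P., Chiang, C.-K., Ortner, R., and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.

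Bai, Z.-D., Chao, C.-C., Hwang, H.-K., and Liang, W.-Q. (1998). On the variance of the number of maxima in random vectors and its applications. *Ann. Appl. Probab.*, 8.

Barndorff-Nielsen, O. and Sobel, M. (1966). On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.*, 11.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35.

Bentley, J. L., Kung, H. T., Schkolnick, M., and Thompson, C. D. (1978). On the average number of maxima in a set of vectors and applications. *J. ACM*, 25.

Brunsch, T. and Röglin, H. (2015). Improved smoothed analysis of multiobjective optimization. *J. ACM*, 62.

Dospolova, M., Germanskov, M., and Zaporozhets, D. (2026). Regularity of Gaussian processes, metric entropy and the Wills functional. arXiv:2611.21460.

Golovin, D. and Zhang, Q. (2020). Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*.

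Hillermeier, C. (2001). *Nonlinear Multiobjective Optimization*. Birkhäuser.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18.

Korkmaz, İ. O., Yıldırım, Y. C., Ararat, Ç., and Tekin, C. (2024). Vector optimization with Gaussian process bandits. arXiv:2412.02484.

Li, D., Zhang, F., Liu, C., and Chen, Y. (2024). Constrained multi-objective Bayesian optimization through optimistic constraints estimation. arXiv preprint, November 2024.

Moitra, A. and O'Donnell, R. (2011). Pareto optimal solutions for smoothed analysts. *STOC*.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.

Nika, A., Elahi, S., Ararat, Ç., and Tekin, C. (2020). Beyond grids: Multi-objective Bayesian optimization with adaptive discretization. arXiv:2006.14061.

Shen, S. (2027). Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.

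Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Ta-Shma, N. (2015). A simple proof of the isolation lemma. *ECCC*.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.*, 46.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.*, 24.

Xu, W., Jiang, Y., Svetozarevic, B., and Jones, C. (2023). Constrained efficient global optimization of expensive black-box functions. *ICML*.

Zuluaga, M., Krause, A., and Püschel, M. (2016). ε-PAL: An active learning approach to the multi-objective optimization problem. *JMLR*, 17.

## A SUPPLEMENTAL DEFINITIONS

**Definition A.1** (Maximum information gain). $\gamma_T=\max\frac12\log\det(I+\sigma^{-2}K)$, where $K$ ranges over the kernel matrices of $T$ points of $\mathcal X$, with repetitions allowed.

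**Definition A.2** (Wills functional). Let $\xi_0$ be a copy of $\xi$, independent of all $b_h$ and $\xi_h$. For $s>0$, put
$$\zeta(x)=s\,\xi_0(x)-\tfrac12s^2k(x,x),\qquad W_s(A)=\mathbb E_{\xi_0}\sup_{x\in A}e^{\zeta(x)},$$
with $W_s(\emptyset)=0$. The functional $W_s$ is monotone in $A$.

We use two published facts.

**Fact 1** (Vitale, 1996). A bounded centered Gaussian process $X$ satisfies $\mathbb E\exp\sup_x(X_x-\frac12\mathbb EX_x^2)\le\exp(\mathbb E\sup_xX_x)$. In particular, $W_s(\mathcal X)\le e^{sw}$.

**Fact 2** (Barndorff-Nielsen and Sobel, 1966; Bai et al., 1998). Fix $m\ge2$. The number of Pareto-optimal points among $N$ independent standard Gaussian vectors in $\mathbb R^m$ has mean $(1+o(1))(\log N)^{m-1}/(m-1)!$ and variance $O((\log N)^{m-1})$. By Chebyshev's inequality, its ratio to its mean tends to $1$ in probability.

## B PROOFS FOR FINITE DISCRETE SEARCH SPACE

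### B.1 Proof of Theorem 1

The proof rests on two lemmas. The first is the central inequality of the paper.

**Lemma 2.** *Under the hypotheses of Theorem 1, for all $s,\epsilon>0$,*
$$\mathbb E\,W_s(A_\epsilon)\le32\Big(2+\frac{2B}{\epsilon}\Big)^{m-1}\exp\big(\sqrt p\,s^2w\epsilon\big).$$

*Proof of Lemma 2.* Define the perturbed functions $\tilde h=h+\epsilon\zeta$. Let $\mathcal G$ be the $\sigma$-field generated by all $b_h$ and all $U_h:=\xi_h+\epsilon s\xi_0$. Each $\tilde h$ is $\mathcal G$-measurable.

*Step 1: scalarizations find large values of $\zeta$.* Give each $x$ the label $\tau(x)\in(\epsilon\mathbb Z)^m$ with coordinates
$$\tau_i(x)=\epsilon\big\lfloor(f_i(x)-f_m(x))/\epsilon\big\rfloor .$$
Let $\mathcal T$ be the set of labels that occur. It is $\mathcal G$-measurable, because $f_i-f_m=\tilde f_i-\tilde f_m$.

For $\tau\in(\epsilon\mathbb Z)^m$ and $n\in\mathbb Z$, let $\hat x_{\tau,n}$ maximize
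$$\min_i\big(\tilde f_i(y)-\tau_i\big)\quad\text{over all }y\text{ with }\tilde G(y)\ge(n-1)\epsilon .$$
Ties are broken by a fixed ordering of $\mathcal X$, and the first point is used if no $y$ is admissible. Thus $\hat x_{\tau,n}$ is $\mathcal G$-measurable. We claim that
$$x\in A_\epsilon\ \text{ and }\ \zeta(x)\ge n\quad\Longrightarrow\quad\zeta(\hat x_{\tau(x),n})\ge n-2. \tag{1}$$

Write $\tau=\tau(x)$ and $y=\hat x_{\tau,n}$. The point $x$ is admissible, since $\tilde G(x)\ge-\epsilon+n\epsilon$. Its score is at least $f_m(x)+n\epsilon$, since $f_i(x)-\tau_i\ge f_m(x)$ for every $i$. The score of $y$ is no smaller, so
$$\tilde f_i(y)\ge\tau_i+f_m(x)+n\epsilon>f_i(x)+(n-1)\epsilon\quad\text{for all }i,$$
and also $\tilde G(y)\ge(n-1)\epsilon$. If $\zeta(y)<n-2$, subtracting $\epsilon\zeta(y)$ gives $F(y)>F(x)+\epsilon$ and $G(y)>\epsilon$. This contradicts $x\in A_\epsilon$ and proves (1).

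Applying (1) with $n=\lfloor\zeta(x)\rfloor$ yields
$$\sup_{x\in A_\epsilon}e^{\zeta(x)}\le\sum_{\tau\in\mathcal T}\sum_{n\in\mathbb Z}e^{n+1}\,\mathbf 1\{\zeta(\hat x_{\tau,n})\ge n-2\}. \tag{2}$$

*Step 2: most of $\zeta$ is hidden from $\mathcal G$.* Put $\alpha=\sqrt p\,\epsilon s$ and $\bar\xi=p^{-1/2}\sum_h\xi_h$. Define
$$V=\frac{\bar\xi+\alpha\xi_0}{\sqrt{1+\alpha^2}},\qquad V'=\frac{\xi_0-\alpha\bar\xi}{\sqrt{1+\alpha^2}} .$$
Both are copies of $\xi$. The process $V$ is a multiple of $\sum_hU_h$, so it is $\mathcal G$-measurable. The covariance of $V'(x)$ and $U_h(y)$ is proportional to $\epsilon s-\alpha/\sqrt p=0$, so $V'$ is independent of $\mathcal G$.

Let $\lambda=s\alpha/\sqrt{1+\alpha^2}$ and $\lambda'=s/\sqrt{1+\alpha^2}$. Then $s\xi_0=\lambda V+\lambda'V'$ and $s^2=\lambda^2+\lambda'^2$. Consequently $\zeta(x)\le Z+Y(x)$, where
$$Z=\max_y\big(\lambda V(y)-\tfrac12\lambda^2k(y,y)\big),\qquad Y(x)=\lambda'V'(x)-\tfrac12\lambda'^2k(x,x).$$

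Condition on $\mathcal G$, which fixes $Z$ and every $\hat x_{\tau,n}$. Then $Y(\hat x_{\tau,n})$ is Gaussian with variance $v=\lambda'^2k(\hat x_{\tau,n},\hat x_{\tau,n})$ and mean $-v/2$. This law does not depend on $n$. Indeed, if $c\ge1$ the diagonal of $k$ is constant, and if $c=0$ the point $\hat x_{\tau,n}$ does not depend on $n$. Let $Y_\tau$ have this conditional law, so that $\mathbb E[e^{Y_\tau}\mid\mathcal G]=1$.

For every real $a$,
$$\sum_{n\le a+2}e^{n+1}\le\frac{e^{a+3}}{1-e^{-1}}\le32e^a .$$
Therefore
$$\sum_ne^{n+1}\,\mathbb P\big(\zeta(\hat x_{\tau,n})\ge n-2\mid\mathcal G\big)\le\sum_ne^{n+1}\,\mathbb P\big(Z+Y_\tau\ge n-2\mid\mathcal G\big)\le32e^Z .$$
Together with (2), this gives
$$\mathbb E\,W_s(A_\epsilon)\le32\,\mathbb E\big[|\mathcal T|\,e^Z\big]. \tag{3}$$

*Step 3: counting labels.* The set $\mathcal T$ depends only on $(b_h)$ and the differences $\xi_{f_i}-\xi_{f_m}$. These differences are uncorrelated with $V$, so $\mathcal T$ is independent of $Z$. Moreover,
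$$|\mathcal T|\le\prod_{i<m}\Big(2+\frac{\operatorname{osc}(f_i)+\operatorname{osc}(f_m)}{\epsilon}\Big).$$
The inequalities of Hölder and Minkowski give $\mathbb E|\mathcal T|\le(2+2B/\epsilon)^{m-1}$. Fact 1 gives $\mathbb Ee^Z=W_\lambda(\mathcal X)\le e^{\lambda w}$, and $\lambda\le s\alpha=\sqrt p\,s^2\epsilon$. Substituting in (3) completes the proof. $\square$

**Lemma 3.** *If $A$ contains a $\rho$-separated set of $M\ge2$ points and $s^2\rho^2\ge8\log M$, then $W_s(A)\ge M/2$.*

*Proof of Lemma 3.* Let $x_1,\dots,x_M$ be the points, and let $\mathbb P_a$ be the probability measure with density $e^{\zeta(x_a)}$. Splitting according to the maximizer gives
$$W_s(A)\ge\sum_{a=1}^M\mathbb P_a\big(\zeta(x_b)<\zeta(x_a)\text{ for all }b\ne a\big).$$
Under $\mathbb P_a$, the process $\xi_0$ has mean $sk(x_a,\cdot)$ and covariance $k$. Thus $\zeta(x_b)-\zeta(x_a)$ has variance $v=s^2\operatorname{dist}(x_a,x_b)^2$ and mean $-v/2$. It is nonnegative with probability at most $\frac12e^{-v/8}\le1/(2M)$. By a union bound, each summand is at least $1/2$. $\square$

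*Proof of Theorem 1.* Take $\epsilon=\epsilon_\rho$, an integer $M\ge2$, and $s^2=8\rho^{-2}\log M$. Then $\sqrt p\,s^2w\epsilon=(\log M)/\Lambda$ and $2+2B/\epsilon\le16Q\Lambda$. Put $K=64(16Q\Lambda)^{m-1}/\delta$. Lemmas 2 and 3 and Markov's inequality give
$$\mathbb P\big(\mathcal N(A_\epsilon,\rho)\ge M\big)\le\frac2M\,\mathbb E\,W_s(A_\epsilon)\le\delta K M^{-(1-1/\Lambda)} . \tag{4}$$
Let $M$ be the smallest integer exceeding $K^{\Lambda/(\Lambda-1)}$. With probability at least $1-\delta$, we obtain $\mathcal N(A_\epsilon,\rho)\le K\cdot K^{1/(\Lambda-1)}$.

Finally, $\Lambda\ge7$ and $\log K\le\Lambda+(m-1)\log\Lambda$. Hence $K^{1/(\Lambda-1)}\le e^{7/6}\,7^{(m-1)/6}$. Since $64e^{7/6}\le210$ and $16\cdot7^{1/6}\le23$, the bound is at most $N_\rho$. $\square$

### B.2 Proof of Theorem 3

*Proof of Theorem 3.* Let $r=\rho/3$, and take $\epsilon_r$ and $N=N_r$ from Theorem 1. Set
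$$\eta=\frac{\delta\epsilon_r}{13pw},\qquad\Delta=\frac{\delta\eta r^2}{\sqrt p\,N}, \tag{5}$$
$$\epsilon=\epsilon^*_\rho=\frac{\delta\eta}{2\sqrt p\,N\,(2+3B/\Delta)^m}. \tag{6}$$
Then $3\epsilon\le\Delta\le\eta\le\epsilon_r\le\epsilon_\rho\le1$. Both $N$ and $1/\Delta$ are at most $(2pwB/(\rho\delta))^{O(m)}$, which gives the stated bound on $1/\epsilon$.

*Step 1: a small cover that leaves some randomness unused.* Write $\xi_h=\sqrt{1-\eta^2}\,\xi_h'+\eta\xi_h''$, where all $\xi_h'$ and $\xi''_h$ are independent copies of $\xi$, independent of $(b_h)$. The functions $h'=b_h+\xi_h'$ have the same joint law as the functions $h$. Let $A'$ be their optimistic Pareto set at tolerance $\epsilon_r$. Let $\mathcal C$ be a maximal $r$-separated subset of $A'$, chosen by a fixed rule. By Theorem 1, $|\mathcal C|\le N$ except with probability $\delta$.

Each $h-h'$ is a copy of $\xi$ multiplied by a constant that is at most $\sqrt2\eta$. Also $\mathbb E\|\xi\|_\infty\le2w+1\le3w$. By Markov's inequality, $\max_h\|h-h'\|_\infty\le\epsilon_r/3$ except with probability $9\sqrt2\,p\eta w/\epsilon_r\le\delta$. On this event $A_\epsilon\subseteq A'$, because $\epsilon+2\epsilon_r/3\le\epsilon_r$. Hence $A_\epsilon$ is covered by the balls
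$$D_v=\{x:\operatorname{dist}(x,v)<r\},\qquad v\in\mathcal C .$$

*Step 2: strictly feasible neighbors.* Suppose $c\ge1$. Partition $\mathbb R^m$ into half-open grid cubes of side $\Delta/3$. For $v\in\mathcal C$ and a cube $J$ that meets $F(D_v)$, let
$$M_{v,J}=\max\Big\{\min_jg_j(x):\ x\in D_v,\ F(x)\in J\Big\}.$$
Condition on $(b_h)$, $(\xi_h')$ and $(\xi''_{f_i})$, which fixes $\mathcal C$ and $F$. The variable $\omega=(\eta/c)\sum_j\xi''_{g_j}(v)$ is centered Gaussian with variance $\eta^2/c$. It is independent of the residuals $g_j-\omega k(v,\cdot)$, $j=1,\dots,c$.

On $D_v$ we have $k(v,\cdot)\ge1/2$. With the residuals fixed, $M_{v,J}$ therefore increases in $\omega$ with slope at least $1/2$. Hence $|M_{v,J}|\le\epsilon$ has conditional probability at most $2\sqrt p\,\epsilon/\eta$.

The expected number of cubes meeting $F(\mathcal X)$ is at most $(2+3B/\Delta)^m$. By (6), the probability that $|\mathcal C|\le N$ and some $|M_{v,J}|\le\epsilon$ is at most $\delta$.

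Outside the exceptional events, take $x\in A_\epsilon\cap D_v$. The cube $J$ containing $F(x)$ has $M_{v,J}\ge-\epsilon$, and hence $M_{v,J}>\epsilon$. So there is a point $x^+$ with
$$x^+\in D_v,\qquad G(x^+)>\epsilon,\qquad\|F(x^+)-F(x)\|_\infty<\Delta/3. \tag{7}$$
When $c=0$, (7) holds with $x^+=x$.

*Step 3: exact solutions nearby.* Call $x\in\mathfrak F$ *$\Delta$-efficient* if no $y\in\mathfrak F$ has $F(y)>F(x)+\Delta$. Let $E_v$ be the event that $D_v$ contains a $\Delta$-efficient point while no point of $\mathcal X^*$ is at distance less than $2r$ from $v$.

Condition on $(b_h)$, $(\xi_h')$ and $(\xi''_{g_j})$, which fixes $\mathcal C$ and $\mathfrak F$. Now let $\omega=(\eta/m)\sum_i\xi''_{f_i}(v)$. Also fix the residuals $f_i-\omega k(v,\cdot)$, which are independent of $\omega$.

Suppose $E_v$ holds at $\omega=\omega_1$, with $\Delta$-efficient point $x\in D_v$. Take any $y\in\mathfrak F$ with $\operatorname{dist}(y,v)\ge2r$. At $\omega_1$, some $i$ has $f_i(y)\le f_i(x)+\Delta$. Furthermore,
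$$k(v,x)-k(v,y)=\tfrac12\big(\operatorname{dist}(y,v)^2-\operatorname{dist}(x,v)^2\big)>r^2 .$$
So $f_i(y)<f_i(x)$ whenever $\omega\ge\omega_1+\Delta/r^2$. For such $\omega$, some $y\in\mathcal X^*$ satisfies $F(y)\ge F(x)$, and this $y$ must have $\operatorname{dist}(y,v)<2r$. Thus $E_v$ fails.

The values of $\omega$ for which $E_v$ holds therefore lie in an interval of length $\Delta/r^2$. This interval has probability at most $\sqrt m\,\Delta/(\eta r^2)\le\delta/N$. The probability that $|\mathcal C|\le N$ and some $E_v$ occurs is at most $\delta$.

*Step 4: conclusion.* Exclude the four exceptional events. Take $x\in A_\epsilon$, a ball $D_v$ containing it, and $x^+$ as in (7).

Suppose $x^+$ is not $\Delta$-efficient. Then some $y\in\mathfrak F$ has $F(y)>F(x^+)+\Delta$, and we may take $y\in\mathcal X^*\subseteq A_\epsilon$. Applying (7) to $y$ gives $G(y^+)>\epsilon$ and
$$F(y^+)>F(x)+\Delta/3\ge F(x)+\epsilon .$$
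This contradicts $x\in A_\epsilon$. So $x^+$ is $\Delta$-efficient. Since $E_v$ fails, a point of $\mathcal X^*$ is at distance less than $2r$ from $v$, and hence less than $\rho$ from $x$. $\square$

### B.3 Proof of Theorem 4

*Proof of Theorem 4.* Suppose the loop makes at least $T$ evaluations. Then $\sigma_{t-1}^2(x_t)>\epsilon^2/(16\beta_T)$ for all $t\le T$, and Lemma 1 gives $T\epsilon^2\log(1+\sigma^{-2})<32\beta_T\gamma_T$. The loop therefore makes fewer than $\bar T(\epsilon)$ evaluations.

Work on the confidence event of Lemma 1. A point outside $\mathcal A_t$ is either infeasible or dominated by a feasible point, so $\mathcal X^*\subseteq\mathcal A_t$ for every $t$. In particular, infeasibility is declared only if $\mathfrak F=\emptyset$.

Suppose the loop ends in line 5 at time $t$. All confidence intervals on $\mathcal A_t$ then have length at most $\epsilon/2$. We show that $\mathcal A_t\subseteq A_\epsilon$. Let $x\in\mathcal A_t$, so that $G(x)\ge-\epsilon/2$ and $u_{F,t}(x)\le F(x)+\epsilon/2$. Suppose some $y$ has $G(y)>\epsilon$ and $F(y)>F(x)+\epsilon$.

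- If $y\in\mathcal A_t$, then $l_{G,t}(y)\ge0$ and $l_{F,t}(y)\ge F(y)-\epsilon/2>u_{F,t}(x)$.
- If $y\notin\mathcal A_t$, then, since $u_{G,t}(y)\ge0$, some $y'$ has $l_{G,t}(y')\ge0$ and $l_{F,t}(y')>u_{F,t}(y)\ge F(y)>u_{F,t}(x)$.

Both cases contradict $x\in\mathcal A_t$. Hence $\mathcal X^*\subseteq\mathcal A_t\subseteq A_\epsilon$.

For (a), Theorem 1 gives $|S|\le N_\rho$ except with probability $\delta$. By maximality, every point of $\mathcal X^*$ is at distance less than $\rho$ from $S$. If $\mathcal X$ is $\rho$-separated, this means $\mathcal X^*\subseteq S$, so the hypervolume regret is zero.

For (b), add the event of Theorem 3. If the loop ends in line 5, then $\mathcal A_t$ is nonempty and each of its points is at distance less than $\rho$ from $\mathcal X^*$. So $\mathfrak F\ne\emptyset$. On a $\rho$-separated space it also follows that $S\subseteq\mathcal X^*$. $\square$

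### B.4 Proof of Corollary 1

*Proof of Corollary 1.* Let $L=\log|\mathcal X|$, so that we may take $Bw=O(L)$. Jensen's inequality gives $\exp(s\operatorname{width}(A)-s^2/2)\le1+W_s(A)$ for every $A$. A second application gives
$$s\,\mathbb E\operatorname{width}(\mathcal X^*)\le s^2/2+\log\big(1+\mathbb E\,W_s(\mathcal X^*)\big).$$
Take $s^2=2(m-1)\log L$ and $\epsilon=1/(s^2w)$. Lemma 2 gives $\mathbb E\,W_s(\mathcal X^*)=O((s^2L)^{m-1})$, so the right side is at most $(1+o(1))s^2$.

For independent candidates, combine Fact 2 with the fact that the maximum of $M$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\log M}$. $\square$

## C PROOFS FOR CONTINUOUS AND COMPACT SEARCH SPACE

### C.1 Extension of Theorem 1

The relation $x\in A_\epsilon$ is closed in $(F,G,x)$ for the uniform topology on functions. By compactness, $\mathcal N(A_\epsilon,\rho)$ and $\sup_{A_\epsilon}e^\zeta$ are upper semicontinuous functions of the paths, and hence measurable.

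Let $\mathcal X_1\subseteq\mathcal X_2\subseteq\cdots$ be finite sets with dense union. Fix $\epsilon'>\epsilon$, and let $A^{(n)}$ be the optimistic Pareto set of the problem restricted to $\mathcal X_n$, at tolerance $\epsilon'$.

Take $x\in A_\epsilon$ and points $x_n\in\mathcal X_n$ converging to $x$. Once $|h(x_n)-h(x)|<\epsilon'-\epsilon$ for all $h$, Definition 4.1 gives $x_n\in A^{(n)}$. Since $\zeta$ is continuous,
$$\sup_{A_\epsilon}e^\zeta\le\liminf_{n\to\infty}\,\sup_{A^{(n)}}e^\zeta .$$
The numbers $w$ and $B$ remain valid on each $\mathcal X_n$. Apply Fatou's lemma and the finite case of Lemma 2, and let $\epsilon'\downarrow\epsilon$. This proves Lemma 2 in the compact case. Lemma 3 and the deduction of Theorem 1 do not use finiteness of $\mathcal X$. $\square$

### C.2 Proof of Theorem 2

*Proof of the upper bound.* Condition on $(b_h)$ and $(\xi_{g_j})$. Then $\mathfrak F$ is a fixed compact set, which we may assume nonempty. The objectives restricted to $\mathfrak F$ satisfy Assumption 1 with $c=0$, and their Pareto set is $\mathcal X^*$. The supremum of a continuous GP on a compact space has all moments, so finite $w$ and $B$ exist.

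Apply Theorem 1 with $\rho=2^{-n}$ and $\delta=n^{-2}$, for $n\ge2$. By the Borel–Cantelli lemma, almost surely
$$\mathcal N(\mathcal X^*,2^{-n})=O\big(n^{m+1}4^{n(m-1)}\big).$$
Monotonicity in $\rho$ gives $\overline{\dim}\,\mathcal X^*\le2(m-1)$. $\square$

*Proof of sharpness.* We place blocks of independent candidates at rapidly decreasing scales. Let $\mathcal X=\prod_{l\ge1}\{1,\dots,N_l\}$, with the product topology. Let $Z_{l,u}$ be independent standard Gaussian vectors in $\mathbb R^m$, and put
$$F(x)=\sum_{l\ge1}a_lZ_{l,x_l},\qquad a_l=\frac{\theta_l}{2\sqrt{\log N_l}} .$$
Let $F^{(l)}$ be the sum of the first $l$ terms, viewed as a function of prefixes of length $l$. Let $\Gamma_l$ be the minimum of $|f_i^{(l)}(u)-f_i^{(l)}(u')|$ over $i$ and distinct prefixes $u,u'$. It is almost surely positive.

Choose the parameters recursively. Set $\theta_1=1$. For $l\ge2$, choose $0<\theta_l\le\theta_{l-1}/2$ so that $\mathbb P(\Gamma_{l-1}\le4\theta_l)\le2^{-l}$. Given $\theta_l$, choose $N_l$ with $\log N_l\ge\theta_l^{-l}$, and so large that the following both hold with probability at least $1-2^{-l}$:

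1. $\max_u\|a_lZ_{l,u}\|_\infty\le\theta_l$.
2. At least $M_l=(\log N_l)^{m-1}/(2(m-1)!)$ of the vectors $Z_{l,1},\dots,Z_{l,N_l}$ are Pareto-optimal among them.

This is possible by the Gaussian tail bound and Fact 2. Almost surely, for all large $l$, both properties hold and $\Gamma_{l-1}>4\theta_l$.

The series then converges uniformly, so $F$ is continuous. Its coordinates are independent, identically distributed centered GPs of constant variance. Normalizing this variance to $1$ changes neither $\mathcal X^*$ nor its dimension, so we work with $F$ as defined.

Fix a large $l$ and a prefix $u$ that is Pareto-optimal for $F^{(l-1)}$. Let $v$ be any of the indices in property 2. We claim that $(u,v)$ is Pareto-optimal for $F^{(l)}$. A competitor $(u,v')$ cannot dominate it, by the choice of $v$. A competitor $(u',v')$ with $u'\ne u$ loses at least $\Gamma_{l-1}$ in some coordinate of $F^{(l-1)}$, and regains at most $2\theta_l$. This proves the claim.

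Extend $(u,v)$ to a point $x^v$ that maximizes $\sum_if_i$ over the compact set of its extensions. No other extension dominates $x^v$. A point with a different prefix of length $l$ loses at least $\Gamma_l>4\theta_{l+1}$ in some coordinate of $F^{(l)}$, and regains at most $2\sum_{j>l}\theta_j\le4\theta_{l+1}$. Hence $x^v\in\mathcal X^*$.

The points $x^v$ differ in their $l$-th coordinate, so they are $a_l$-separated. Thus $\mathcal N(\mathcal X^*,a_l)\ge M_l$. Since $\log(1/\theta_l)\le l^{-1}\log\log N_l$ and $N_l\to\infty$,
$$\frac{\log M_l}{\log(1/a_l)}=\frac{(m-1+o(1))\log\log N_l}{(\frac12+o(1))\log\log N_l}\longrightarrow2(m-1).$$
Together with the upper bound, this gives $\overline{\dim}\,\mathcal X^*=2(m-1)$ almost surely. $\square$
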